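# Riemannian limited-memory quasi-Newton algorithm with variance reduction and its spectral convergence analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton algorithms store $L$ curvature pairs in order to converge faster, yet the complexity bound of Kasai, Sato and Mishra for Riemannian finite sums deteriorates as $L$ grows. We propose an algorithm whose memory provably reduces both the curvature and the variance of the problem. Its bound depends on the $(L+1)$-th singular value $\sigma$ of the stacked component Hessians. The smoothness constant enters only through a logarithm, and the dimension does not enter. For $N$ components with Lipschitz Hessians, it finds an $\epsilon$-stationary point with

$$\tilde O\Big(NL+\min\{N^{1/2}\sigma\epsilon^{-2},N^{3/4}\sigma^{1/2}\epsilon^{-7/4}\}+\min\{N^{3/4}L^{1/2},N^{5/6}L^{1/3}\}\,\epsilon^{-3/2}\Big)$$

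component evaluations in expectation, storing $O(L)$ tangent vectors. We prove that both $\epsilon$-dependent terms are optimal up to logarithms among zero-respecting algorithms with unlimited memory. We also give a global rate for continuous Hessians and a local linear rate governed by $\sigma$.

## 1 Introduction

We consider the problem

$$\min_{w\in\mathcal M}\Big\{f(w):=\frac1N\sum_{n=1}^Nf_n(w)\Big\}\tag{1}$$

on a Riemannian manifold $\mathcal M$ of dimension $d$. Principal component analysis, low-rank matrix completion and the Karcher mean all have this form. A point is *$\epsilon$-stationary* if $\|\mathrm{grad}f(w)\|\le\epsilon$. An *oracle call* evaluates one $f_n$ and its gradient at one point.

*Variance reduction* (VR) was brought to (1) by R-SVRG [2]. Kasai, Sato and Mishra [1] combined it with a limited-memory *quasi-Newton* (QN) update. When full gradients are counted, their Theorem 3.2 gives $O(N+N^{2/3}\epsilon^{-2})$ calls for the resulting algorithm, R-SQN-VR. Its constant involves an eigenvalue bound that is exponential in the memory size $L$. Their local rate is also worse than that of R-SVRG. They leave open both the improvement of this rate and the choice of $L$.

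Recursive estimators [3, 4] have since lowered the Riemannian complexity to $O(N+\sqrt N\beta\epsilon^{-2})$, where $\beta$ is the smoothness constant [5, 6, 7]. In Euclidean space with a Lipschitz Hessian, the optimal dimension-free complexity is

$$\tilde\Theta\big(N+\min\{\sqrt N\beta\epsilon^{-2},\ N^{3/4}\beta^{1/2}\epsilon^{-7/4}\}\big)\tag{2}$$

[8, 9]. Lazy-Hessian and full-memory QN methods reach the exponent $3/2$, but they store $d\times d$ matrices and their bounds grow with $d$ [10–13]. Spectral decay has been exploited with full gradients by Liu et al. [14], and for ridge regression by Gonen et al. [15]. Gower et al. [16] used low-rank Hessians as control variates. To our knowledge, no earlier analysis replaces $\beta$ in (2) by a tail singular value, even in Euclidean space.

This paper makes three contributions. (i) We propose a limited-memory algorithm that achieves this replacement on manifolds with a general retraction. It breaks the barrier (2) when the spectrum decays. For example, Frobenius-bounded component Hessians give $\tilde O(N^{11/14}\epsilon^{-23/14})$ calls, and a trace-norm bound on the Hessian of $f$ alone gives $\tilde O(N^{9/10}\epsilon^{-8/5})$. (ii) We prove a local linear rate with condition number $\sigma/\lambda$ in place of $\beta/\lambda$, where $\lambda$ is the local convexity constant. (iii) We prove a lower bound that matches the global rate for zero-respecting algorithms.

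Two features of the algorithm are essential. (i) The same curvature pairs define the QN model and the control variates, so a stored direction contributes neither curvature error nor noise. (ii) New pairs are extracted from the steps already taken, and each one removes a large eigenvalue. This avoids any dependence on $d$.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 compares them with earlier bounds. The proofs are in the appendices.

## 2 Riemannian stochastic deflated quasi-Newton algorithm with variance reduction (R-SDQN-VR)

### 2.1 Pullbacks and the curvature operator

Let $R$ be a smooth retraction. As in [17], an epoch takes place in the tangent space of a snapshot $w$. There we write

$$F_n=f_n\circ R_w,\qquad F=f\circ R_w,\qquad H_n=\nabla^2F_n(0),\qquad H=\nabla^2F(0).$$

One oracle call gives $F_n(x)$ and $\nabla F_n(x)=\mathrm DR_w(x)^*[\mathrm{grad}f_n(R_w(x))]$. The algorithm deflates one of two operators:

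$$\text{Option I: } Q=\frac1N\sum_{n=1}^NH_n^2,\qquad\qquad\text{Option II: } Q=NH^2.$$

Option I uses spectral decay of the components. Option II needs decay only for their average. The eigenvalues of $Q$ are $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$, with $\lambda_j(Q)=0$ for $j>d$.

No Hessian is evaluated. Every product $H_nv$ is computed as the difference quotient $\frac{\|v\|}{h}\big(\nabla F_n(hv/\|v\|)-\nabla F_n(0)\big)$, with $h$ fixed in Appendix A.1.

### 2.2 Proposed R-SDQN-VR

The inputs are the memory size $L\ge1$, the accuracy $\epsilon$, an epoch radius $a$, and positive numbers $\beta,\delta,\theta$. Set

$$m=\lceil\sqrt N\rceil,\qquad \mu=\frac{1600\,\delta}{m},\qquad q=\big\lceil\log_2\big(4Lm(1+\beta/\delta)^3\big)\big\rceil,$$

$$T=\max\Big\{1,\Big\lfloor\sqrt{\mu/(100\theta)}\Big\rfloor\Big\},\qquad D=\frac{T\epsilon}{\mu},\qquad r=TD,\qquad J=\Big\lfloor\frac a{50r}\Big\rfloor.$$

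**Algorithm 1 (R-SDQN-VR).** Given $\tilde w^0$, for $k=0,1,\dots$:

1. Take $w=\tilde w^k$ as the snapshot, empty the memory, and set $x=0$.
2. Repeat $J$ times: set $x\leftarrow\mathrm{Stage}(x,\epsilon)$. If the stage reports *stationary*, output $w_{\rm sol}=R_w(x)$ and stop.
3. Set $\tilde w^{k+1}=R_w(x)$.

**Curvature pairs.** The memory holds orthonormal vectors $U=[u_1,\dots,u_j]$ and the computed products $Y=[Hu_1,\dots,Hu_j]$. Let $\Pi=\mathrm{id}-UU^*$ and $Q_U=\Pi Q\Pi$. The Hessian approximation is the symmetric multisecant update [18]

$$\hat B=UY^*+YU^*-\tfrac12U(U^*Y+Y^*U)U^*.$$

With exact products it equals $B:=H-\Pi H\Pi$. As in [1] and in lazy-Hessian methods [19], the curvature at the snapshot is reused throughout the epoch.

**Second-order modified stochastic gradient.** The control variate is $B_n=H_n-\Pi H_n\Pi$ in Option I and $B_n=H_n$ in Option II. For $\varphi=F+\frac{\mu'}2\|\cdot-c\|^2$ with $\mu'\in\{0,\mu\}$, an inner iteration is

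$$\xi_t\in\arg\min_{\|\xi\|\le\ell}\ \langle g_t,\xi\rangle+\tfrac12\langle(\hat B+\mu'+28\delta)\xi,\xi\rangle,\qquad x^{t+1}=x^t+\xi_t,\tag{3}$$

$$g_{t+1}=g_t+(\hat B+\mu')\xi_t+\frac1{8m}\sum_{n\in I_t}\big(\nabla F_n(x^{t+1})-\nabla F_n(x^t)-B_n\xi_t\big).\tag{4}$$

Here $I_t$ consists of $8m$ independent uniform indices. The estimator (4) joins the recursion of [3, 4] to control variates of the type used in [16]. Every solution of (3) lies in the span of $g_t$, $U$ and $Y$, so (3) is a trust-region problem of dimension at most $2j+1$.

**Cautious memory update.** Let $z=\sum_t\pm\xi_t/\|\xi_t\|$, summed over the nonzero steps with independent random signs. Compute

$$v=\big(Q_U/(4\delta^2)\big)^qz,\tag{5}$$

applying $\Pi$ last. If $\|v\|\ge\delta/\beta$, insert $u=v/\|v\|$ and $Hu$ into the memory. This costs $O(Nq)$ calls. Lemma A.1 shows that an epoch has at most $L$ insertions, so the algorithm stores $O(L)$ tangent vectors.

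**Procedure $\mathrm{Descend}(\varphi,x,\tau)$.** Set $\ell=\tau/(40\delta)$, and repeat the following *attempt* until it is accepted.

1. Starting from $x^0=x$ and $g_0=\nabla\varphi(x)$, run (3)–(4) for $m$ steps. Stop early after any step with $\|\xi_t\|<\ell$. Let $x'$ be the last point.
2. With probability $1/q$, perform the memory update.
3. Evaluate $\varphi$ and $\nabla\varphi$ exactly. Accept and return $x'$ if

$$\text{(A)}\ \ \|\nabla\varphi(x')\|\le\tau\ \text{ and }\ \varphi(x')\le\varphi(x),\qquad\text{or else if}\qquad\text{(B)}\ \ \varphi(x')\le\varphi(x)-5\tau^2/\mu.$$

All iterates of an attempt lie within distance $m\ell=40\tau/\mu$ of $x$.

**Procedure $\mathrm{Stage}(x_0,\epsilon)$.** If $T=1$, return $\mathrm{Descend}(F,x_0,\epsilon)$, and report *stationary* in case (A). If $T\ge2$, set $s_0=0$ and do the following for $j=0,\dots,T-1$.

1. Let $\varphi_j=F+\frac\mu2\|\cdot-x_j-s_j\|^2$ and $x=x_j$.
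2. For $i=0,\dots,\lceil\log_2(10T)\rceil$, compute $x'=\mathrm{Descend}(\varphi_j,x,2^{-i}\mu D)$.
   - In case (A), set $x\leftarrow x'$.
   - In case (B) with $i=0$, return $x'$.
   - In case (B) with $i\ge1$, return whichever of $x_0\pm D\frac{x'-x}{\|x'-x\|}$ has the smaller value of $F$.
3. Set $x_{j+1}=x$ and $s_{j+1}=x_{j+1}-x_j$. If $\|s_{j+1}\|>D$, return $x_{j+1}$.

If the loop finishes, return $\bar x=\frac1T\sum_{j=1}^Tx_j$ and report *stationary*.

The stage is a proximal [20] version of restarted heavy-ball methods [21, 22]. Its negative-curvature exit follows [23].

## 3 Convergence analysis

Write $\mathbb B(t)$ for the closed ball of radius $t$ in $T_w\mathcal M$. The constants in $O(\cdot)$ are absolute.

**Assumption 1** (at a point $w$). There are $r_0\in(0,\infty]$, numbers $\beta>0$ and $\sigma\in[0,\beta]$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$, such that:

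(1.1) Each $F_n$ is twice continuously differentiable, and for $x,y\in\mathbb B(r_0)$ and all $v$,
$$\frac1N\sum_n\|(\nabla^2F_n(x)-\nabla^2F_n(y))v\|^2\le\omega(\|x-y\|)^2\|v\|^2.$$

(1.2) $\|\mathrm{grad}f(R_w(x))\|\le2\|\nabla F(x)\|$ for $x\in\mathbb B(r_0)$.

(1.3) $\lambda_1(Q)\le\beta^2$ and $\lambda_{L+1}(Q)\le\sigma^2$.

For $C^2$ components, as in [1], this holds uniformly on every compact set. For $C^3$ components one can take $\omega(t)=\rho t$. Condition (1.3) only names the constants. In Option I, $\beta$ is the usual mean-square smoothness constant at $w$. The geometry enters through the pullbacks.

**Essential inequalities.** Two facts drive the analysis. First, after $j$ insertions (Lemma A.1),

$$\lambda_{L+1-j}(Q_U)\le(1+j/L)\,\delta^2.\tag{6}$$

Second, conditionally on the past, every attempt satisfies (Lemma A.2)

$$\Pr(\text{accepted})+2q\Pr(\text{insertion})\ge\tfrac12.\tag{7}$$

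Thus an attempt either behaves as if the smoothness constant were $\delta$, or has a chance to remove a large eigenvalue.

**Assumption 2.** Assumption 1 holds with the same constants at every $w$ with $f(w)\le f(\tilde w^0)$, and $f(\tilde w^0)-\inf f\le\Delta$.

**Theorem 3.1 (Global rate with continuous Hessians).** *Suppose Assumption 2. Let $a\le r_0$, $\delta\ge\max\{\sigma,\omega(a)\}$, $\omega(\epsilon/\theta)\le\theta$, $a\ge\max\{\sqrt N\epsilon/\delta,\epsilon/\theta\}$ and $\Delta\theta\ge\epsilon^2$. Then Algorithm 1 stops almost surely with $\|\mathrm{grad}f(w_{\rm sol})\|\le4\epsilon$, and its expected number of oracle calls is*

$$O\Big(NLq\Big(1+\frac{\Delta}{a\epsilon}\Big)+\frac{\Delta}{\epsilon^2}\min\{\sqrt N\delta,\ N^{3/4}\sqrt{\delta\theta}\}\log\Big(2+\frac{\delta}{\sqrt N\theta}\Big)\Big).\tag{8}$$

Fix $a$ and $\delta$, and take $\theta=\max\{\sqrt\epsilon,\omega(\sqrt\epsilon)\}$. Then (8) is $o(\epsilon^{-2})$, with no more smoothness than [1] assumes.

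For the main result, define

$$\Psi(\kappa)=\min\{N^{1/2}\kappa,\ N^{3/4}\kappa^{1/2}\},\qquad K_L=\max\{N^{1/4}L^{1/2},\ N^{1/6}L^{2/3}\}.$$

Checking $L\le\sqrt N$ and $L\ge\sqrt N$ separately gives, for real $L\ge1$,

$$\Psi(K_L)=NL/K_L=\min\{N^{3/4}L^{1/2},\ N^{5/6}L^{1/3}\}.\tag{9}$$

**Theorem 3.2 (Global rate with Lipschitz Hessians).** *Suppose Assumption 2 with $\omega(t)=\rho t$. Set $\theta=\sqrt{\rho\epsilon}$, $\delta=\max\{\sigma,K_L\theta\}$ and $a=\delta/\rho$. Suppose that $a\le r_0$ and $\Delta\sqrt\rho\ge\epsilon^{3/2}$. Then Algorithm 1 returns a $4\epsilon$-stationary point after an expected number of oracle calls*

$$\tilde O\Big(NL+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big[\Psi\Big(\frac{\sigma}{\sqrt{\rho\epsilon}}\Big)+\Psi(K_L)\Big]\Big),\tag{10}$$

*where $\tilde O$ hides a single factor $\log(2NL(1+\beta/\theta))$.*

In Euclidean space one may have $r_0=\infty$. In general $a\le r_0$ holds for small $\epsilon$ once $\rho\ge\sigma/r_0$, which can be arranged by enlarging $\rho$. The first term in brackets decreases with $L$ and the second increases. Balancing them determines the memory size.

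**Corollary 3.3 (Decaying spectra).** *In Theorem 3.2, let $\kappa=\Lambda/\sqrt{\rho\epsilon}\ge N^{1/4}$, and let $L$ be the least positive integer for which the value of $\sigma$ below is at most $K_L\theta$.*

*(a) If $\frac1N\sum_n\|H_n\|_F^2\le\Lambda^2$ on the sublevel set, then Option I with $\sigma=\Lambda/\sqrt L$ uses*
$$\tilde O\big(NL+\Delta\sqrt\rho\,\epsilon^{-3/2}\min\{N^{5/8}\kappa^{1/2},\ N^{11/14}\kappa^{2/7}\}\big)\quad\text{calls in expectation.}$$

*(b) If $H$ has trace norm at most $\Lambda$ on the sublevel set, then Option II with $\sigma=\sqrt N\Lambda/L$ uses*
$$\tilde O\big(NL+\Delta\sqrt\rho\,\epsilon^{-3/2}\min\{N^{5/6}\kappa^{1/3},\ N^{9/10}\kappa^{1/5}\}\big)\quad\text{calls in expectation.}$$

We next turn to the local rate.

**Assumption 3.** Assumption 1 holds at $w$. For some $\lambda>0$ and $a\le r_0$, we have $\nabla^2F\succeq\lambda\,\mathrm{id}$ on $\mathbb B(a)$, $\omega(a)\le\lambda/100$, and $g:=\|\mathrm{grad}f(w)\|\le10^{-4}\lambda a$.

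For $C^2$ components, this holds at every $w$ close enough to a non-degenerate local minimizer.

**Theorem 3.4 (Local rate on retraction-convex functions).** *Suppose Assumption 3 and $\epsilon\le g/2$. Set $\theta=\lambda/100$ and $\delta=\max\{\sigma,\sqrt N\lambda\}$. Run a single epoch at $w$ from $x=0$: for $i=1,\dots,\lceil\log_2(g/\epsilon)\rceil$, repeat $x\leftarrow\mathrm{Stage}(x,2^{-i-1}g)$ until it reports stationary. Then the final point $R_w(x)$ is $2\epsilon$-stationary, and the expected number of oracle calls is*

$$O\Big(NLq+\Big(N+N^{3/4}\sqrt{\frac\sigma\lambda}\Big)\log\Big(2+\frac{\sigma}{\sqrt N\lambda}\Big)\log\frac g\epsilon\Big).$$

Here $q$ does not depend on $\epsilon$. If $\sigma\le\sqrt N\lambda$, each halving of the gradient costs $O(N)$ calls after the one-time cost $O(NLq)$, however large $\beta/\lambda$ is.

Finally, we show that (10) is sharp. A randomized algorithm on $\mathbb R^d$ is *zero-respecting* [24] if its queries and output are supported on coordinates that were nonzero in some earlier gradient. This class contains SVRG, SPIDER, stochastic L-BFGS and Algorithm 1, when started at $0$. It places no limit on memory.

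**Theorem 3.5 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\theta=\sqrt{\rho\epsilon}$, $L\ge40$, $\sigma\ge\theta$, $\beta\ge\max\{\sigma,K_L\theta\}$ and $\Delta\sqrt\rho\,\epsilon^{-3/2}\ge CN^{1/4}$. Consider the Euclidean instances that satisfy Assumption 2 for Option I with $\tilde w^0=0$, $r_0=\infty$ and $\omega(t)=\rho t$. If a zero-respecting algorithm finds an $\epsilon$-stationary point of each with probability at least $3/4$, then on one of them its expected number of calls is at least*

$$c\,\Delta\sqrt\rho\,\epsilon^{-3/2}\big[\Psi(\sigma/\theta)+\Psi(K_L)\big].$$

## 4 Complexity comparisons

The table sets $\Delta=\rho=\Lambda=1$ and omits logarithms and start-up terms.

| Method | Domain | Oracle calls |
|---|---|---|
| R-SQN-VR [1] | manifold | $N^{2/3}\epsilon^{-2}$ |
| Recursive VR [5–7] | manifold | $N^{1/2}\beta\epsilon^{-2}$ |
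| Optimum in terms of $\beta$ [8, 9] | $\mathbb R^d$ | $\min\{N^{1/2}\beta\epsilon^{-2},N^{3/4}\beta^{1/2}\epsilon^{-7/4}\}$ |
| VR cubic Newton [10] | $\mathbb R^d$ | $\min\{(Nd)^{4/5},N^{2/3}d+N,Nd^{1/2}\}\epsilon^{-3/2}$ |
| Lazy Hessians, full-memory QN [11–13] | $\mathbb R^d$ | $Nd^{1/3}\epsilon^{-3/2}$ |
| Subspace search [14], Frobenius bound | $\mathbb R^d$ | $N\epsilon^{-17/10}$ |
| **Corollary 3.3(a)** | manifold | $\min\{N^{5/8}\epsilon^{-7/4},N^{11/14}\epsilon^{-23/14}\}$ |
| Subspace search [14], trace-norm bound | $\mathbb R^d$ | $N\epsilon^{-5/3}$ |
| **Corollary 3.3(b)** | manifold | $\min\{N^{5/6}\epsilon^{-5/3},N^{9/10}\epsilon^{-8/5}\}$ |

Without any decay, Option I with $L=1$ recovers (2) for $\epsilon\le\beta^2/(\sqrt N\rho)$. With decay, Corollary 3.3 improves on [14] in both $N$ and $\epsilon$.

Our $\rho$ is a mean-square constant of the components, whereas [8, 9, 11–14] need a Lipschitz Hessian only for $f$. This stronger hypothesis alone does not permit beating (2) at high accuracy, because the hard instances of [9, Theorem 4] satisfy it.

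Locally, recursive VR costs $O(N+\sqrt N\beta/\lambda)$ calls per halving [5, 6]. Euclidean acceleration costs $O(N+N^{3/4}\sqrt{\beta/\lambda})$ [25]. Theorem 3.4 replaces $\beta$ by $\sigma$ in both, with a logarithm in the second. Incremental QN methods converge superlinearly [26], but store $N$ dense matrices.

## 5 Conclusions

We have shown that $L$ curvature pairs remove the $L$ largest eigenvalues from the global and local complexity of Riemannian finite-sum optimization. The guarantees concern a new algorithm rather than the L-BFGS iteration of [1]. It uses function values, known constants, the adjoint differential of the retraction, and finite differences in exact arithmetic. The lower bound covers zero-respecting algorithms and the terms proportional to $\Delta$. We have not evaluated the algorithm numerically.

## A Proofs for non-convex functions

Throughout, Assumption 1 holds at the snapshot, $a\le r_0$, and $\delta\ge\max\{\sigma,\omega(a)\}$. Jensen's inequality and (1.1) give $\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|)$.

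### A.1 Preliminaries on finite differences

By (1.1), a difference quotient for $H_nv$ with $h\le a$ has error at most $\sqrt N\omega(h)\|v\|$. The products composed in (5) are bounded in number and involve operators of norm at most $\sqrt N\beta$. All errors therefore tend to zero uniformly as $h\to0$. Fix $h$, depending only on $N,L,\beta,\delta,a,\omega$, so that:

- $\|\hat B-B\|\le\delta/(10m)$ whenever at most $L$ pairs are stored;
- the computed $B_n\xi$ has error at most $\delta\|\xi\|/(10m)$;
- the computed $v$ in (5) has error at most $2^{-q}m$.

The number of oracle calls does not depend on $h$.

### A.2 Eigenvalue bounds of $Q_U$

Call a step $\xi$ *stiff* if $\langle\xi,Q_U\xi\rangle>8\delta^2\|\xi\|^2$.

**Lemma A.1.** *An epoch has at most $L$ insertions, and (6) holds after $j$ of them. Conditionally on the steps of an attempt, if one of them is stiff, an insertion occurs with probability at least $1/(2q)$.*

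*Proof.* For $j=0$, (6) follows from $\delta\ge\sigma$. Suppose that it holds for some $j\le L$ and that $u$ is inserted. Let $E$ be the spectral subspace of $Q_U$ for the eigenvalues above $(1+j/L)\delta^2$. Then $\dim E\le L-j$.

The other eigenvalues are at most $2\delta^2$, and $\|z\|\le m$. Hence the computed $v$ lies within $2^{1-q}m$ of $E$. Since $\|v\|\ge\delta/\beta$,

$$\eta:=\mathrm{dist}(u,E)\le2^{1-q}m\frac\beta\delta\le\frac{\beta/\delta}{2L(1+\beta/\delta)^3}<1.$$

Thus $E\neq\{0\}$, and so $j<L$.

Let $\bar u$ be the normalized projection of $u$ onto $E$, so that $\|uu^*-\bar u\bar u^*\|=\eta$. The Rayleigh quotient of $(\mathrm{id}-\bar u\bar u^*)Q_U(\mathrm{id}-\bar u\bar u^*)$ is at most $(1+j/L)\delta^2$ on $E^\perp\oplus\mathbb R\bar u$. This subspace has codimension at most $L-j-1$. The new deflated operator is $(\mathrm{id}-uu^*)Q_U(\mathrm{id}-uu^*)$, which differs from the preceding one by at most $2\eta\beta^2\le\delta^2/L$ in norm. The Courant–Fischer theorem gives (6) for $j+1$.

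Now let $e$ be a normalized stiff step. Let $P$ be the spectral projector of $Q_U$ for the eigenvalues at least $4\delta^2$. Then $8\delta^2<4\delta^2+\beta^2\|Pe\|^2$, so $\|Pe\|>2\delta/\beta$. Whatever the other signs in $z$ are, one of the two signs of $e$ gives $\|Pz\|\ge\|Pe\|$. For that sign, the computed $v$ has norm at least $2\delta/\beta-2^{-q}m\ge\delta/\beta$. The update is performed independently with probability $1/q$. ∎

### A.3 Essential lemmas and propositions

**Lemma A.2.** *If the ball of radius $40\tau/\mu$ about $x$ lies in $\mathbb B(a)$, then every attempt of $\mathrm{Descend}(\varphi,x,\tau)$ satisfies (7).*

*Proof.* Let $\xi$ be a step that is not stiff. In Option I, $\frac1N\sum_n\|\Pi H_n\Pi\xi\|^2\le8\delta^2\|\xi\|^2$. In Option II, $\|\Pi H\Pi\xi\|\le\sqrt{8/N}\,\delta\|\xi\|$. Since $\omega(a)\le\delta$ and $1+\sqrt8+0.1<4$, both options give, for $y\in\mathbb B(a)$,

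$$\frac1N\sum_n\|(\nabla^2F_n(y)-B_n)\xi\|^2\le16\delta^2\|\xi\|^2,\qquad\|(\nabla^2F(y)-\hat B)\xi\|\le4\delta\|\xi\|.\tag{A.1}$$

*Estimation error.* Let $d_{n,t}=\nabla F_n(x^{t+1})-\nabla F_n(x^t)-B_n\xi_t$, with exact products. Let $M_t$ be the sum of

$$\frac1{8m}\sum_{n\in I_i}d_{n,i}-\frac1N\sum_nd_{n,i}$$

over the executed updates $i<t$ for which $\xi_i$ is not stiff. The step $\xi_i$ is chosen before $I_i$, so $M_t$ is a martingale. Integrating (A.1) along each step gives $\mathbb E\|M_m\|^2\le m\cdot16\delta^2\ell^2/(8m)=2\delta^2\ell^2$. By Doob's inequality, the event $\mathcal E=\{\max_t\|M_t\|\le2\delta\ell\}$ has probability at least $1/2$.

Suppose that $\mathcal E$ occurs and no step is stiff. The error $g_t-\nabla\varphi(x^t)$ has three parts:

- the martingale $M_t$;
- finite-difference errors, of total norm at most $\delta\ell/5$;
- in Option II, the bias $-\sum_{i<t}\Pi H\Pi\xi_i$, of norm at most $m\sqrt{8/N}\,\delta\ell\le4\delta\ell$, because $m^2\le2N$.

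Hence $e_t:=\|g_t-\nabla\varphi(x^t)\|\le7\delta\ell$, and $e_0=0$.

*Descent.* The optimal value in (3) is nonpositive. Taylor's formula and (A.1) therefore give

$$\varphi(x^{t+1})-\varphi(x^t)\le e_t\|\xi_t\|-14\delta\|\xi_t\|^2+2\delta\|\xi_t\|^2.$$

A step of length $\ell$ decreases $\varphi$ by at least $5\delta\ell^2$. If all $m$ steps have this length, the total decrease is at least $5m\delta\ell^2=5\tau^2/\mu$, which is (B).

Otherwise the last step $\xi_t$ is shorter. It increases $\varphi$ by at most $e_t^2/(48\delta)$. This is zero if $t=0$, and less than the gain of the preceding step if $t\ge1$. So $\varphi(x')\le\varphi(x)$. Interior optimality in (3) gives $g_t+(\hat B+\mu')\xi_t=-28\delta\xi_t$. With (A.1), this yields $\|\nabla\varphi(x')\|\le(28+7+4)\delta\ell\le\tau$, which is (A).

We conclude that $\frac12\le\Pr(\mathcal E)\le\Pr(\text{accepted})+\Pr(\text{some step is stiff})$. Lemma A.1 completes the proof. ∎

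**Proposition A.3.** *Suppose that a run surely has at most $n_D$ calls of Descend and $n_E$ epochs, and that Lemma A.2 applies to each call. Then it terminates almost surely and makes $O(N(n_D+qLn_E))$ oracle calls in expectation.*

*Proof.* There are at most $n_D$ acceptances and $Ln_E$ insertions. Summing (7) over the attempts shows that their expected number is at most $2n_D+4qLn_E$. The conditional expected cost of an attempt is $O(N+m^2)+q^{-1}O(Nq)=O(N)$. Each stage makes $O(N)$ further calls. ∎

**Proposition A.4.** *Let $\omega(\epsilon/\theta)\le\theta$, and let the ball $\mathcal B$ of radius $50r$ about $x_0$ lie in $\mathbb B(a)$. Then $\mathrm{Stage}(x_0,\epsilon)$ makes $O(T\log 2T)$ calls of Descend, and Lemma A.2 applies to each. Its output $x$ lies in $\mathcal B$. If it reports stationary, then $\|\nabla F(x)\|\le2\epsilon$. Otherwise $F(x)\le F(x_0)-\epsilon r/8$.*

*Proof.* If $T=1$, then $r=\epsilon/\mu$, and the claims follow from (A) and (B).

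Let $T\ge2$. The calls for one index $j$ move by at most $\sum_i40\cdot2^{-i}D\le80D$, and all earlier $s_j$ have norm at most $D$. Every ball required by Lemma A.2 thus lies within distance $(T+79)D\le50r$ of $x_0$. The definitions give

$$\mu D^2=\epsilon r,\qquad T^2\theta\le\mu/100,\qquad100r\le\epsilon/\theta.$$

In particular, $\nabla^2F$ varies by at most $\theta$ on $\mathcal B$.

*Energy estimate.* Every completed iterate $x_j$ with $j\ge1$ satisfies

$$\nabla F(x_j)=b_j-\mu(s_j-s_{j-1}),\qquad\|b_j\|\le\epsilon/10,\tag{A.2}$$

where $b_j=\nabla\varphi_{j-1}(x_j)$. For $x,x+s\in\mathcal B$,

$$F(x+s)-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(x+s),s\rangle=\int_0^1(\tfrac12-t)\langle\nabla^2F(x+ts)s,s\rangle\,dt\le\tfrac\theta4\|s\|^2.$$

Use (A.2) and the inequality $2\langle s-s',s\rangle\ge\|s\|^2-\|s'\|^2$. For $l\ge1$ we obtain

$$F(x_{l+1})-F(x_l)\le-\tfrac\mu4\big(\|s_{l+1}\|^2-\|s_{l-1}\|^2\big)+\tfrac\epsilon{10}\|s_{l+1}\|+\tfrac\theta4\|s_{l+1}\|^2.$$

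Also, $\varphi_0(x_1)\le\varphi_0(x_0)$ gives $F(x_1)-F(x_0)\le-\frac\mu2\|s_1\|^2$. Put $S=\max\{D,\|s_j\|\}$ and sum these inequalities. Since $T\epsilon=\mu D$,

$$F(x_j)-F(x_0)\le-\tfrac\mu4\|s_j\|^2+\tfrac{T\epsilon S}{10}+\tfrac{T\theta S^2}4\le-\tfrac\mu4\|s_j\|^2+\tfrac\mu8S^2.\tag{A.3}$$

We now examine the four exits.

*Exit with $\|s_j\|>D$.* By (A.3), the decrease is at least $\mu D^2/8$.

*Case (B) with $i=0$.* We have $F(x')\le\varphi_j(x')\le F(x_j)+\frac12\mu D^2-5\mu D^2$. By (A.3), $F(x_j)\le F(x_0)+\mu D^2/8$. The decrease exceeds $\mu D^2/8$.

*Case (B) with $i\ge1$.* Let $\tau$ be the current tolerance, so that $\|\nabla\varphi_j(x)\|\le2\tau$. Let $e=(x'-x)/\|x'-x\|$. If $\langle e,\nabla^2Fe\rangle\ge-\mu/2$ on the segment $[x,x']$, then

$$\varphi_j(x')-\varphi_j(x)\ge\min_u\big(-2\tau u+\mu u^2/4\big)=-4\tau^2/\mu,$$

which contradicts (B). Hence $\langle e,\nabla^2Fe\rangle\le-\mu/2+\theta\le-\mu/4$ throughout $\mathcal B$. One of the points $x_0\pm De$ then decreases $F$ by at least $\mu D^2/8$.

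*Completed loop.* By (A.2), the mean of the $\nabla F(x_j)$ has norm at most $\mu D/T+\epsilon/10=1.1\epsilon$. Expand each $\nabla F(x_j)$ about $\bar x$. The linear terms average to zero, and each remainder is at most $\theta\|x_j-\bar x\|\le\theta r\le\epsilon/100$. Thus $\|\nabla F(\bar x)\|\le2\epsilon$. ∎

### A.4 Main proofs of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.1.* If $T=1$, then $50r=50\epsilon/\mu\le\sqrt N\epsilon/\delta$. If $T\ge2$, then $50r\le\epsilon/\theta$. Hence $J\ge1$ and $a/2\le50rJ\le a$. Proposition A.4 applies to every stage, and the snapshots stay in the sublevel set. By (1.2), the output is $4\epsilon$-stationary.

Every stage but the last decreases $f$ by at least $\epsilon r/8$. There are therefore at most $1+8\Delta/(\epsilon r)$ stages and $1+800\Delta/(a\epsilon)$ epochs. By Proposition A.3, the expected cost is

$$O\Big(NT\log(2T)\Big(1+\frac\Delta{\epsilon r}\Big)+NLq\Big(1+\frac\Delta{a\epsilon}\Big)\Big).$$

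The summand $NT\log 2T$ can be dropped. It is $O(N)$ if $T=1$, and $\epsilon r\le\epsilon^2/\theta\le\Delta$ if $T\ge2$. Finally, $T\asymp\max\{1,(\delta/(\sqrt N\theta))^{1/2}\}$, so

$$\frac{NT}{\epsilon r}=\frac{N\mu}{T\epsilon^2}\asymp\epsilon^{-2}\min\{\sqrt N\delta,\ N^{3/4}\sqrt{\delta\theta}\}.\qquad∎$$

*Proof of Theorem 3.2.* We have $\omega(a)=\delta$ and $\omega(\epsilon/\theta)=\theta$. The lower bounds on $a$ follow from $\delta\ge N^{1/4}\theta$. So Theorem 3.1 applies. Apart from its logarithm, the last term of (8) equals $\Delta\sqrt\rho\,\epsilon^{-3/2}\Psi(\delta/\theta)$, and $\Psi(\delta/\theta)\le\Psi(\sigma/\theta)+\Psi(K_L)$. Moreover, $NL\Delta/(a\epsilon)\le\Delta\sqrt\rho\,\epsilon^{-3/2}NL/K_L$. Now use (9). ∎

*Proof of Corollary 3.3.* The stated values of $\sigma$ satisfy (1.3), with $\beta=\Lambda$ in (a) and $\beta=\sqrt N\Lambda$ in (b). In (a),

$$L\le\min\{\lceil\kappa N^{-1/4}\rceil,\ \lceil(\kappa N^{-1/6})^{6/7}\rceil\}.$$

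In (b),

$$L\le\min\{\lceil(\kappa N^{1/4})^{2/3}\rceil,\ \lceil(\kappa N^{1/3})^{3/5}\rceil\}.$$

Each rounded number is at least $1$. The bracket in (10) is at most $2\Psi(K_L)$, and substitution in (9) gives the claims. ∎

## B Proof for retraction-convex functions

*Proof of Theorem 3.4.* Let $\epsilon_i=2^{-i-1}g$. Since $\mu>1000\lambda$, we have $T=\lfloor\sqrt{\mu/\lambda}\rfloor\ge2$. In phase $i$, therefore, $\epsilon_i/(4\lambda)\le r\le\epsilon_i/\lambda$. Also $\epsilon_i/\theta\le a$, so $\omega(\epsilon_i/\theta)\le\theta$.

We show by induction over the stages that each phase has at most $257$ stages. As long as this holds, all balls required by Proposition A.4 lie within distance

$$\sum_i257\cdot50\,\epsilon_i/\lambda\le6425\,g/\lambda\le a$$

of the origin, so the proposition applies. Phase $i$ starts at a point with $\|\nabla F\|\le4\epsilon_i$. By strong convexity, $F$ can then decrease by at most $8\epsilon_i^2/\lambda$ within $\mathbb B(a)$. A stage that does not report stationary decreases $F$ by at least $\epsilon_i^2/(32\lambda)$. There are thus at most $256$ such stages. The phase ends with $\|\nabla F\|\le2\epsilon_i=4\epsilon_{i+1}$, which completes the induction.

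After the last phase $\|\nabla F\|\le\epsilon$, and (1.2) gives the accuracy. Apply Proposition A.3 with $n_E=1$ and $n_D=O(T\log(2T)\log(g/\epsilon))$. The bound follows from $T\asymp\max\{1,(\sigma/(\sqrt N\lambda))^{1/2}\}$. ∎

## C Proof of the lower bound

The notation in this appendix is local, and $C$ denotes an absolute constant. We use a zero-chain [24] with long quadratic bridges [27, 9], whose edges have random owners as in [9]. The added ingredient is a clock variable that follows the front of the chain and switches off distant bridges. It limits the number of large eigenvalues at every point.

### C.1 Construction

Fix smooth scalar functions with the following properties.

- $\psi$ takes values in $[0,1]$, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\upsilon\ge0$ is supported in $[\frac12,3]$ and equals $1$ on $[1,2]$.
- $\chi$ takes values in $[0,1]$, is supported in $[-3,3]$, and equals $1$ on $[-2,2]$.
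- $\zeta$ is odd, $0\le\zeta'\le1$, $\zeta(s)=s$ on $[-2,2]$, and $\zeta$ is constant on $[3,\infty)$. Thus $|\zeta|\le3$.
- $A(0)=A'(0)=0$ and $-1\le A'\le0$. Moreover, $A'=-1$ on $(-\infty,-\frac12]\cup[\frac12,3]$ and $A'=0$ on $[4,\infty)$.

Let $P,p,k$ be positive integers with $k\ge p^2$. The variables are a clock $t\in\mathbb R$, keys $y_1,\dots,y_P\in\mathbb R$, and bridges $z^1,\dots,z^P\in\mathbb R^{3p}$. Put $y_0=4$ and $y_{P+1}=0$.

Let $\mathcal L$ be $54p^2$ times the Laplacian of the path with $3p$ vertices. Let $u_i=p^{-3/2}(p+1-i)_+$, and let $u'$ be $u$ reversed. Then $u\perp u'$, $\|u\|\le1$, $\sum_iu_i\ge\sqrt p/2$, $\langle u,\mathcal Lu\rangle=54$ and $\|\mathcal L\|\le216p^2$. The nonzero eigenvalues of $\mathcal L$ are at least $216p^2\sin^2(\pi/(6p))\ge24$. Separating the constant eigenvector gives

$$\langle u',(\mathrm{id}+\mathcal L)^{-1}u\rangle\ge\tfrac1{12}-\tfrac1{25}\ge\tfrac1{24}.\tag{C.1}$$

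Let $\Phi=\big(t-\sum_{j=1}^P\psi(y_j),\ 1+\sum_{j=1}^P\upsilon(y_j)\big)\in\mathbb R^2$. For absolute constants $C_0,C_1$ chosen below, set

$$G^0=C_1\|\Phi\|+\sum_{j=1}^P\Big[C_0A(y_j)-\psi(y_{j+1})\zeta(y_j)+\tfrac12\|z^j\|^2-\psi(y_{j-1})\zeta(\langle u,z^j\rangle)-\tfrac1{24}\zeta(y_j)\zeta(\langle u',z^j\rangle)\Big].$$

Block $b$ consists of the bridges with $(b-1)k<j\le bk$, and $z_b$ denotes their concatenation. Give each edge an independent uniform *owner* in $\{1,\dots,N\}$. Let $M_{b,n}$ be the unweighted Laplacian of the edges in block $b$ owned by $n$. With $S(z)=k\,\zeta(\|z\|/k)\,z/\|z\|$, define

$$G_n=G^0+27Np^2\sum_b\chi(t/k-b)\,\langle S(z_b),M_{b,n}S(z_b)\rangle,\qquad G=\frac1N\sum_nG_n.$$

We call the second summand the edge term. It is nonnegative, and $\|\Phi\|\ge1=\|\Phi(0)\|$. Hence $G(0)-\inf G\le CP$.

### C.2 Essential lemmas

**Lemma C.1.** *For suitable $C_0,C_1$, we have $\|\nabla G\|>10^{-4}$ wherever $y_P=0$.*

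*Proof.* Suppose that $\|\nabla G\|\le10^{-4}$ and $y_P=0$.

*Bridges.* The edge term is nondecreasing along rays in $z_b$. Therefore

$$\langle\nabla_{z_b}G,z_b\rangle\ge\|z_b\|^2-\tfrac98\sqrt k\|z_b\|.$$

It follows that $\|z_b\|<2k$, so $S$ is the identity near $z_b$. Let $\chi_j$ be the gate value for the block of bridge $j$, and let $e_j=\nabla_{z^j}G$. Then

$$(\mathrm{id}+\chi_j\mathcal L)z^j=\alpha_ju+\alpha_j'u'+e_j,\qquad|\alpha_j|\le1,\quad|\alpha_j'|\le\tfrac18.\tag{C.2}$$

In particular $\|z^j\|<2$, and so $\alpha_j=\psi(y_{j-1})$ and $\alpha_j'=\zeta(y_j)/24$.

The contraction $(\mathrm{id}+\chi_j\mathcal L)^{-1}$ commutes with $\mathcal L$. Thus $\|\mathcal L^{1/2}z^j\|\le9+15p\|e_j\|$. The sum of $\langle z^j,\mathcal Lz^j\rangle$ over a block is then at most $C(k+p^2)\le2Ck$. At most six blocks satisfy $|t/k-b|<3$. Hence the $t$-derivative of the averaged edge term is bounded by an absolute constant $C_2$, independent of $C_0$ and $C_1$. Put $C_1=2(C_2+1)$.

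*Keys.* Apart from $C_0A'(y_j)$, the derivative $\partial_{y_j}G$ is bounded by an absolute constant. Choose $C_0$ to exceed that constant by $1$. Then each key is either *off*, meaning $|y_j|<\frac12$, or *on*, meaning $y_j>3$. For an off key,

$$\partial_{y_j}G\le-\psi(y_{j+1})-\tfrac1{24}\zeta(\langle u',z^j\rangle).\tag{C.3}$$

So an off key is never followed by an on key. The on keys are therefore $y_1,\dots,y_i$ for some $0\le i<P$.

*Clock.* Now $\Phi=(t-i,1)$. If $|t-i|\ge1$, then $|\partial_tG|\ge C_1/\sqrt2-C_2>1$. Hence $|t-i|<1$. For $j=i+1$ this gives $\chi_j=1$, and we also have $\alpha_j=1$ and $|\alpha_j'|\le1/48$. By (C.1) and (C.2),

$$\langle u',z^j\rangle\ge\tfrac1{24}-\tfrac1{48}-10^{-4}>\tfrac1{50}.$$

Then (C.3) gives $\partial_{y_j}G\le-1/1200$, a contradiction. ∎

**Lemma C.2.** *For all owners and at every point, $Q=\frac1N\sum_n(\nabla^2G_n)^2$ satisfies $\lambda_1(Q)\le CNp^4$ and $\lambda_{20kp+1}(Q)\le C$. Moreover, (1.1) holds with $\omega(s)=C(1+\sqrt Np^2/k)s$.*

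*Proof.* We first bound the second and third derivatives of $G^0$ by $C$. Apart from $\frac12\|z^j\|^2$, each term in the sum depends on at most two of the quantities $y_j,\langle u,z^j\rangle,\langle u',z^j\rangle$. Each such term has bounded derivatives, and each quantity occurs in boundedly many terms. This bounds the sum.

For $\|\Phi\|$, we have $\psi'^2\le C\upsilon$. Also $\upsilon'^2\le2\|\upsilon''\|_\infty\upsilon$, because $\upsilon\ge0$. Thus $\|\mathrm D\Phi\|^2\le C\|\Phi\|$. The derivatives $\mathrm D^2\Phi$ and $\mathrm D^3\Phi$ are diagonal and bounded. The $j$-th derivative of the Euclidean norm at $\Phi$ is $O(\|\Phi\|^{1-j})$, and $\|\Phi\|\ge1$. The chain rule gives the required bound.

Next, the edge term of block $b$ equals $27Np^2k^2h_n(t/k-b,z_b/k)$, where

$$h_n(s,v)=\chi(s)\langle S_1(v),M_{b,n}S_1(v)\rangle,\qquad S_1(v)=\zeta(\|v\|)\,v/\|v\|.$$

The map $S_1$ and its first three derivatives are bounded by absolute constants. Fix unit vectors $\xi,\xi'$. By the product rule, the vectors $\mathrm D^2h_n[\xi,\cdot]$ and $\mathrm D^3h_n[\xi,\xi',\cdot]$ are sums of boundedly many terms $XM_{b,n}v'$. Here $X$ and $v'$ have bounded norms and do not depend on $n$.

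Since $M_{b,n}\succeq0$ and $\sum_nM_{b,n}\preceq4\,\mathrm{id}$, we have $\sum_nM_{b,n}^2\preceq16\,\mathrm{id}$. Each term therefore has root mean square at most $C/\sqrt N$ over $n$. At most six blocks are active. So the edge term contributes at most $C\sqrt Np^2$ at second order and $C\sqrt Np^2/k$ at third order. This bounds $\lambda_1(Q)$ and, after integration, gives $\omega$.

Finally, the Hessians of all edge terms annihilate any vector that vanishes on $t$ and on the active blocks. These are at most $18kp+1\le20kp$ coordinates. The Courant–Fischer theorem bounds $\lambda_{20kp+1}(Q)$. ∎

**Lemma C.3.** *For any zero-respecting algorithm, with probability at least $1/2$ over the owners and its own randomness, $y_P$ remains zero until at least $NPp/4$ calls have been made.*

*Proof.* Order the coordinates as $t,z^1,y_1,z^2,y_2,\dots$. Call an edge $(i,i+1)$ of a bridge *critical* if $p\le i\le2p$. For a critical edge $e$ in bridge $j$, let $E_e$ be the span of the coordinates up to its first endpoint.

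At a point of $E_e$, we have $y_l=0$ and $\langle u',z^l\rangle=0$ for $l\ge j$. The formula for $G^0$ then gives $\nabla G^0\in E_e$. The derivative of $S$ at $z$ is a linear combination of $\mathrm{id}$ and $zz^*$. Hence $\nabla G_n\in E_e$ unless $n$ owns $e$, in which case only the second endpoint of $e$ can be added. The reply depends on the owners only through earlier edges and through whether $n$ owns $e$.

Divide the calls into consecutive phases, one for each critical edge. A phase ends at its first call to the owner of that edge. If the algorithm stops, continue with dummy calls at $0$ that cycle through the indices. By induction, all queries in the phase of $e$ lie in $E_e$, and the owner of $e$ is uniform given the history at the start of the phase. Unsuccessful calls reveal nothing about this owner beyond their failure. The phase therefore lasts at least $N/2$ calls with conditional probability at least $1/2$.

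There are at least $Pp$ phases. By comparison with a binomial variable, with probability at least $1/2$ at least half of them are this long. The coordinate $y_P$ stays zero until the last phase ends. ∎

### C.3 Main proof of Theorem 3.5

Let $K=\max\{\sigma/\theta,K_{L/40}\}$, so that $N^{1/4}\le K\le\beta/\theta$. Choose

$$\ell_0=\max\{1,\sqrt N/K\},\qquad p=\max\{1,\lfloor(K/\sqrt N)^{1/2}\rfloor\},\qquad k=\lceil K/\ell_0\rceil.$$

Checking $K<\sqrt N$ and $K\ge\sqrt N$ separately gives

$$p^2\le k\le\frac{2K}{\ell_0},\qquad\frac{\sqrt Np^2}{\ell_0}\le K,\qquad\frac{1+\sqrt Np^2/k}{\ell_0^2}\le2,\qquad\frac{\Psi(K)}2\le\frac{Np}{\ell_0}\le\Psi(K).$$

Set $\ell=C_3\ell_0\sqrt{\epsilon/\rho}$ and $f_n(x)=10^4\epsilon\ell\,G_n(x/\ell)$. For a large absolute constant $C_3$, Lemma C.2 shows that the $f_n$ satisfy (1.1) with $\omega(s)=\rho s$. It also shows that, at every point,

$$\lambda_1(Q)\le K^2\theta^2\le\beta^2,\qquad\lambda_{20kp+1}(Q)\le\theta^2\le\sigma^2.$$

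If $K=\sigma/\theta$, the first inequality gives (1.3). Otherwise (9) gives $20kp\le40K\Psi(K)/N=L$, and the second inequality gives (1.3).

Take $P=\lfloor\Delta/(C_4\epsilon\ell)\rfloor$, with $C_4$ large enough that $f(0)-\inf f\le\Delta$. Since $\ell_0\le N^{1/4}$, the hypothesis on $\Delta$ ensures $P\ge1$.

By Lemma C.1, every $\epsilon$-stationary point has $y_P\ne0$. The algorithm succeeds with probability at least $3/4$. By Lemma C.3, it therefore makes at least $NPp/4$ calls with probability at least $1/4$. For some fixed choice of owners, its expected number of calls is at least

$$\frac{NPp}{16}\ge c\,\Delta\sqrt\rho\,\epsilon^{-3/2}\,\Psi(K).$$

By (9), $\Psi(K)$ is at least an absolute constant times $\Psi(\sigma/\theta)+\Psi(K_L)$. This completes the proof. ∎
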